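**SUBDIVISION DIRECTION SELECTION AT A NONDEGENERATE MINIMIZER: PERMANENTS, DOMINATING SETS, AND A THRESHOLD AT NINE VARIABLES**

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four direction selection rules of Csendes and Ratz are compared by their asymptotic iteration counts. The global minimizer is assumed to be unique, interior and nondegenerate. The inclusion functions are assumed to have first-order expansions there, with the objective overestimated to first order in every variable. Let $H$ be the Hessian, and let $M$ map the side lengths of a small box to the widths of its gradient enclosure. For almost every initial box, a run that eventually repeats one cycle of directions on all boxes, halving each side equally often, costs at least $\operatorname{per}M/\det H$ iterations per level on average. For symmetric $M$, convergent runs of the Hansen–Walster rule stay within an absolute constant factor of this bound in up to eight variables. In nine or more variables no such factor exists, and for the maximum smear rule none exists in two. The relative width rule needs $\varepsilon^{-\gamma+o(1)}$ iterations for almost every initial box, where $n-\gamma$ is a domination number determined by $M$ and the zero coordinates of the minimizer.

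**Key words.** global optimization, interval subdivision, monotonicity test, matrix scaling, permanent

**AMS subject classifications.** 65K05, 65G40, 90C26

**1. Introduction.** Interval methods enclose the solutions of

$$\min_{x\in X}f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is a box, by bisecting boxes and discarding those that cannot contain a minimizer. For a box $Y$ they compute intervals $F(Y)$ and $F_i'(Y)$ containing the ranges of $f$ and $\partial f/\partial x_i$. We write $m(Y)$ for the midpoint of $Y$, $v(Y)$ for its vector of side lengths, and $w(Y)$ for the largest side length. Arithmetic is exact, the inclusion functions are isotone, and $w(F(Y))\to0$ as $w(Y)\to0$.

Csendes and Ratz [4] studied four rules, called A to D, for choosing the side to bisect (see also [16]). They analyzed convergence and compared efficiency by experiment. Rules B and C behaved alike and improved on Rule A, which bisects the longest side. Rule D often matched Rule A, but on the Goldstein–Price problem it needed 37 times as many function evaluations.

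We ask what each rule costs per digit of accuracy at an ordinary minimizer, and in particular *whether Rules B, C and D can lose much against Rule A there*. For the problems of Definition 2.1, the answer depends on a matrix $M$ describing the widths of the gradient enclosure. This matrix is symmetric for exact ranges and for polynomials evaluated term by term. For symmetric $M$, convergent runs and almost every initial box, the asymptotic loss of Rule B is bounded if and only if $n\le8$. The loss of Rule C is unbounded for $n=2$. Rule D can need a power of $1/\varepsilon$ where Rule A needs $O(\log(1/\varepsilon))$ iterations.

Earlier theory includes worst-case bounds on convergence speed [3] and an invariance argument for Rule C [9]. Closest to our question is the work on the cluster problem [5, 14, 19], which estimates the number of boxes remaining near a solution. We borrow its idea of counting by volume. There the shape of the boxes is prescribed, whereas here the rule generates it. A best shape for a different method, which retains a single box, is found in [2].

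Our link between shape and cost is the classical theory of doubly stochastic scaling [12, 13, 17]. Using the permanent as a potential, and Hall's condition to detect failure of scaling, follows [11]. Those scaling algorithms, including the greedy one of [1], normalize rows and columns exactly. Rule B can only halve them, and this restriction produces the threshold at nine variables.

**2. Model algorithm, rules and assumptions.** The algorithm of [4] keeps a list of boxes, initially $X$ alone, and the smallest value $z$ of $\max F$ found so far. A *leading box* is a member of the list with the smallest $\min F$. One iteration is as follows.

**Step 1** Remove a leading box $Y$ and bisect it in the first direction that maximizes a merit function $D(i)$.

**Step 2** Update $z$. List each half $V$ unless $\min F(V)>z$ (cut-off test) or $0\notin F_i'(V)$ for some $i$ (monotonicity test).

**Step 3** Stop if the new leading box $Y$ has $w(F(Y))<\varepsilon$.

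With $v=v(Y)$, the merit functions are these.

*Rule A.* $D(i)=v_i$. More generally, for a positive vector $u$, Rule $\mathrm A_u$ has $D(i)=v_i/u_i$.

*Rule B* (Hansen and Walster [8]). $D(i)=w(F_i'(Y))\,v_i$.

*Rule C* (maximum smear [10, 15]). $D(i)=\max\{|g|:g\in F_i'(Y)\}\,v_i$.

*Rule D* (relative width). $D(i)=v_i$ if $0\in Y_i$, and $D(i)=v_i/\min_{t\in Y_i}|t|$ otherwise.

The number of iterations with rule $R$ is denoted by $N_R(\varepsilon)$.

DEFINITION 2.1. *A problem given by $f\in C^2$, $F$ and $F'$ on a box $X^0$ is* regular *if the following hold. The minimum $f^*$ is attained at a single point $x^*$, which is interior and has a positive definite Hessian $H$. With $r=r(Y)=\max_{x\in Y}\|x-x^*\|_\infty$, the endpoints of $F_i'(Y)$ and $F(Y)$ are, as $r\to0$,*

$$(H(m-x^*))_i\pm\tfrac12(Mv)_i+O(r^2),\tag{2}$$

$$f^*\pm\tfrac12b^Tv+O(r^2),\tag{3}$$

*respectively, for a nonnegative matrix $M$ and a positive vector $b$.*

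Boxes centered at $x^*$ show that $M\ge|H|$ entrywise, so $M_{ii}>0$. Exact or quadratically convergent gradient enclosures give $M=|H|$.

Natural interval extensions built from operations that are smooth at the relevant arguments satisfy (2) and (3) with $b\ge0$. Indeed, by induction each subexpression $g$ is enclosed by $g(m)\pm\frac12a_g^Tv+O(r^2)$, where

$$a_{g\pm h}=a_g+a_h,\qquad a_{gh}=|g|a_h+|h|a_g,\qquad a_{\varphi(g)}=|\varphi'(g)|a_g,\tag{4}$$

with all values taken at $x^*$. Positivity of $b$ is an additional restriction. Suppose that $f=\sum c_\alpha x^\alpha$ and its gradient are evaluated term by term. Then $b$ and $M$ are the gradient and Hessian of $\sum|c_\alpha|x^\alpha$ at $|x^*|$, so $M$ is symmetric.

The initial box $X\subseteq X^0$ always contains $x^*$ in its interior. "Almost every $X$" refers to Lebesgue measure on its endpoints.

Call a box *live* if it passes the monotonicity test, and *active* if also $\min F(Y)\le f^*$. Both properties pass to larger boxes. The *tree* of a run has root $X$, and each live node has the two children given by the rule. The run is *convergent* if, for each $\delta>0$, only finitely many active nodes have width above $\delta$. This always holds for Rules $\mathrm A_u$ and D, which shrink the boxes to points along every infinite branch (cf. [4, Corollary 3.4]).

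LEMMA 2.2. *For a regular problem there are $c,r_0>0$ with the following properties.*

(i) *A live box with $r\le r_0$ satisfies $cr\le w(Y)$, $\min F(Y)\le f^*-cw(Y)$ and $c\,w(F(Y))\le w(Y)$. Rules B and C select in it a side of length at least $cw(Y)$.*

(ii) *Every active box of sufficiently small width has $r\le r_0$.*

(iii) *Only active nodes are bisected. In a convergent run, a live node $Y\ne X$ with $r\le r_0$ is bisected if $w(Y)\ge\varepsilon/c$, and is not bisected if $w(Y)<c\varepsilon$.*

*Proof.* Write $w=w(Y)$. For a live box, (2) gives $r=O(w+r^2)$, hence $r=O(w)$. The bounds on $F$ follow from (3). The merit of Rule B is

$$v_i\big((Mv)_i+O(w^2)\big),\tag{5}$$

and on a live box the merit of Rule C lies between one half of it and all of it. The longest side has merit at least a constant times $w^2$, while side $k$ has merit $O(wv_k)$. This proves (i).

On an active box $f\le f^*+w(F(Y))$, so uniqueness of $x^*$ gives (ii).

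A box containing $x^*$ is never discarded. Leading boxes are therefore active, and a convergent run stops. At the stop, every listed box has $\min F>f^*-\varepsilon$. A live node with $\min F\le f^*-\varepsilon$ passes both tests, as do its ancestors, so it must have been bisected. Finally, every bisected box other than $X$ has $w(F(Y))\ge\varepsilon$. Now (iii) follows from (i). □

By (i), Rules B and C give convergent runs whenever $r(X)\le r_0$. For larger $X$ we keep convergence as a hypothesis.

In a convergent run of Rule $\mathrm A_u$, B or C, the side ratios of active nodes stay bounded. Since these nodes lie within $O(w)$ of $x^*$, each depth has boundedly many of them, and $N_R(\varepsilon)=O(\log(1/\varepsilon))$. The depth reached is $n\log_2(1/\varepsilon)+O(1)$. We therefore measure the cost per level by

$$\kappa_R=\limsup_{\varepsilon\to0}\frac{N_R(\varepsilon)}{n\log_2(1/\varepsilon)}.$$

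All problems below are regular.

**3. Iteration counts and the permanent.** For a positive vector $v$, put

$$\Phi(v)=\prod_{i=1}^n\frac{(Mv)_i}{v_i},\qquad \kappa_0=\frac{\operatorname{per}M}{\det H},$$

where $\operatorname{per}M=\sum_\pi\prod_iM_{i\pi(i)}$, the sum running over all permutations.

DEFINITION 3.1. *A convergent run is* periodic *if there is an integer $q\ge1$ such that, for all large $s$, the active nodes of depth $s$ have a common side vector $v^s$ and a common selected direction, and $v^{s+qn}=2^{-q}v^s$.*

THEOREM 3.2. *For almost every $X$, the following runs are periodic: those of Rule $\mathrm A_u$, the convergent runs of Rule B, and those of Rule D if no coordinate of $x^*$ is zero. For every periodic run from such an $X$, $\kappa_R$ is a limit, and it equals the mean of $\Phi(v^s)/\det H$ over a period.*

*Proof.* 1. Consider Rule B. The side ratios of active nodes are bounded, and differ from those of $X$ by powers of two. Hence $v/w$ takes finitely many values. For $i\ne j$, the polynomial $v_i(Mv)_i-v_j(Mv)_j$ is nonzero, because it contains $M_{ii}v_i^2$. For almost every $X$ it vanishes at none of the possible side vectors. By (5), in every sufficiently deep active node the rule selects the unique maximizer of $v_i(Mv)_i$, which depends on $v/w$ alone.

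For almost every $X$, the point $x^*$ is interior to each node containing it. Fix a deep such node. All sufficiently deep active nodes descend from it, so those of equal depth share their side vector and direction. Finiteness of the set of shapes gives periodicity. The argument is the same for Rule $\mathrm A_u$, and for Rule D, whose merit is $(1+o(1))v_i/|x_i^*|$.

2. Put $\xi_i=(x_i^*-\min X_i)/w(X_i)$. Multiplication by $2^q$ is ergodic on the torus [18]. Thus, for almost every $X$ and all integers $q\ge1$ and $c_1,\dots,c_n$,

$$\big(2^{qt+c_i}\xi_i\big)_{i=1}^n,\quad t=1,2,\dots,\quad\text{is uniformly distributed modulo }1.\tag{6}$$

In a periodic run, the active nodes of large depth $s$ are cells of the grid with spacing $v^s$. Conversely, a live cell near $x^*$ is active, and so is every box containing it. It is therefore reached at depth $s$.

Let $\xi^s\in[0,1)^n$ be the relative position of $x^*$ in its cell. The midpoints of the cells are $x^*+\operatorname{diag}(v^s)y$, with $y\in(\mathbb Z+\frac12)^n-\xi^s$. Consider the parallelepiped

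$$S_s=\{y:\ |(H\operatorname{diag}(v^s)y)_i|\le\tfrac12(Mv^s)_i\ \text{ for all }i\}.$$

It is periodic in $s$ and has volume $\Phi(v^s)/\det H$. By (2), for any $\eta>0$ and large $s$, the number of active nodes lies between the numbers of these points $y$ in $(1-\eta)S_s$ and in $(1+\eta)S_s$.

Both numbers are Riemann integrable functions of $\xi^s$, whose integrals are the respective volumes. Apply (6) to each residue class of $s$ modulo $qn$, sum up to depth $n\log_2(1/\varepsilon)+O(1)$ using Lemma 2.2, and let $\eta\to0$. □

The next theorem shows that equalizing the merits of Rule B is exactly the condition for minimizing this count. Its matrix inequalities are known [11, 12, 13], and we include the short arguments.

THEOREM 3.3. *For almost every $X$, every periodic run has $\kappa_R\ge\kappa_0$. If $M$ is symmetric, there is a positive vector $u$ with*

$$u_1(Mu)_1=\dots=u_n(Mu)_n.\tag{7}$$

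*Every such $u$ minimizes $\Phi$, and Rule $\mathrm A_u$ has cost at most $(2e)^n\kappa_0$ for almost every $X$.*

*Proof.* Expanding $\prod_i(Mv)_i$ and keeping the terms given by permutations shows that $\Phi(v)\ge\operatorname{per}M$. Theorem 3.2 gives the first assertion.

Let $M$ be symmetric. Since $M_{ii}>0$, the function $\frac12u^TMu-\sum\ln u_i$ has a minimizer on the positive orthant, and there $u_i(Mu)_i=1$. Any solution of (7) can be normalized in this way. Then $P=\operatorname{diag}(u)M\operatorname{diag}(u)$ is doubly stochastic. For $v_i=u_it_i$,

$$\frac{\Phi(v)}{\Phi(u)}=\prod_i\frac{(Pt)_i}{t_i}\ge\prod_i\frac{\prod_jt_j^{P_{ij}}}{t_i}=1.$$

Under Rule $\mathrm A_u$, the $t_i$ eventually lie within a factor two of each other, so this ratio is at most $2^n$. Every doubly stochastic matrix has permanent at least $n!/n^n$ [6, 7]. Hence $\Phi(u)=\operatorname{per}M/\operatorname{per}P\le e^n\operatorname{per}M$. □

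EXAMPLE 1. Let $M=H=\begin{pmatrix}4&t\\t&t^2\end{pmatrix}$ with $t>0$. Then $\operatorname{per}M=5t^2$, while $\Phi(v)\ge4tv_1/v_2$. Rule A therefore has $\kappa_A/\kappa_0\ge2/(5t)$ for almost every $X$.

**4. Efficiency of Rules B and C.** These rules do not know $M$, and their runs are unchanged when the variables are rescaled. With accurate gradient enclosures, both find good shapes.

THEOREM 4.1. *If $M=|H|$, every convergent run of Rule B or C has $\kappa_R\le K_n\kappa_0$, where $K_n$ depends only on $n$.*

*Proof.* Rescaling does not change $\kappa_0$, so assume $H_{ii}=1$. Then $M_{ij}\le1$ and $\operatorname{per}M\ge1$. By (5) and the comparison following it, the side selected in a small live box is at least $w/(3n)$. All sides of deep active nodes are thus at least $w/(6n)$.

The number of such side vectors at a given depth is bounded in terms of $n$, and each has $\Phi(v)\le(6n^2)^n$. By (2) and $M\ge|H|$, the active nodes with side vector $v$ lie in a set

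$$\{x:\ |(H(x-x^*))_i|\le(Mv)_i+O(w^2)\ \text{ for all }i\}.\tag{8}$$

Comparing volumes, there are at most $3^n\Phi(v)/\det H$ of them. □

For general symmetric $M$, the diagonal can be negligible, and we must study the sequence of shapes itself.

A *state* is a symmetric nonnegative $n\times n$ matrix $P$ whose row sums $d_i$ lie in $[\frac14,1]$, with $\max d_i=1$. A *move* chooses $k$ with $d_k=1$ and halves row $k$ and column $k$, so that $P_{kk}$ is quartered. It then multiplies the matrix by the factor $2^\tau$, $0\le\tau\le2$, that restores $\max d_i=1$.

Let $\Omega$ be the set of infinite sequences $(P^s,k_s)_{s\ge0}$ of states linked by moves. It is compact in the product topology, and the shift maps it continuously into itself. The exponent $\tau_s$ of move $s$ is continuous on $\Omega$. The zero pattern is constant along a sequence, and

$$\operatorname{per}P^{s+1}=2^{n\tau_s-2}\operatorname{per}P^s.\tag{9}$$

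LEMMA 4.2. *Let $n\le8$, and let $\mu$ be an ergodic shift-invariant probability measure on $\Omega$ with $\operatorname{per}P^0=0$ almost surely. Then $\theta=\int\tau_0\,d\mu>2/n$.*

*Proof.* 1. By the ergodic and recurrence theorems [18], we can choose a sequence with $\operatorname{per}P^0=0$ such that the averages of $\tau_s$ tend to $\theta$, each index $i$ is selected with a limiting frequency $\rho_i$, and $P^s\to P^0$ along a subsequence.

Call $i$ and $j$ adjacent if $P^0_{ij}>0$, allowing $i=j$. For adjacent indices,

$$P^s_{ij}/P^0_{ij}=2^{(\theta-\rho_i-\rho_j)s+o(s)},$$

so recurrence gives

$$\rho_i+\rho_j=\theta.\tag{10}$$

Let $\Gamma(J)$ be the set of indices adjacent to a member of $J$. Call $J$ independent if $J\cap\Gamma(J)=\emptyset$. Since no row is zero, $\Gamma(J)\ne\emptyset$ for $J\neq\emptyset$.

2. We claim that $|\Gamma(J)|\ge|J|$ whenever $J$ is independent and its members have a common frequency $\rho>0$. Let $J$ be nonempty, and put $I=\Gamma(J)$, $\alpha=|I|$ and $\beta=|J|$. By (10), the members of $I$ have frequency $\theta-\rho$.

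The product $\prod_{i\in I}d_i$ stays in $[4^{-\alpha},1]$. A move multiplies it by $2^{\alpha\tau}$ and by a further factor, due to the halving, that is at most one. This factor is at most $\frac12$ if the selected index lies in $I$. If the selected index is $j\in J$, then $\sum_{i\in I}P_{ij}=1$, and the factor is

$$\prod_{i\in I}\Big(1-\frac{P_{ij}}{2d_i}\Big)\le\prod_{i\in I}\Big(1-\frac{P_{ij}}2\Big)\le\Big(1-\frac1{2\alpha}\Big)^\alpha.$$

Taking logarithms and averaging over the moves gives

$$0\le\alpha\theta-\alpha(\theta-\rho)+\alpha\beta\rho\log_2\Big(1-\frac1{2\alpha}\Big),$$

that is,

$$\Big(1-\frac1{2\alpha}\Big)^\beta\ge\frac12.\tag{11}$$

If $\beta>\alpha$, then $\alpha+\beta\le8$ forces $\alpha\le3$. For $\alpha=1,2,3$, the left side of (11) is then at most $1/4$, $27/64$ and $625/1296$, respectively. All three are below $\frac12$, which proves the claim.

3. Let $V_\rho$ be the set of indices with frequency $\rho$. By (10), $\Gamma(V_\rho)\subseteq V_{\theta-\rho}$. For $\rho>\theta/2$ the set $V_\rho$ is independent, so the claim gives $|V_\rho|\le|V_{\theta-\rho}|$. Hence

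$$1-\frac{n\theta}2=\sum_i\Big(\rho_i-\frac\theta2\Big)=\sum_{\rho>\theta/2}\Big(\rho-\frac\theta2\Big)\big(|V_\rho|-|V_{\theta-\rho}|\big)\le0.$$

Suppose that equality holds. Then $\theta>0$, and $|V_\rho|=|V_{\theta-\rho}|$ for every $\rho>\theta/2$. The claim and Hall's marriage theorem match these two sets perfectly.

For $S\subseteq V_{\theta/2}$, the set $J=S\setminus\Gamma(S)$ is independent, and $\Gamma(J)$ is disjoint from $S$. Therefore

$$|\Gamma(S)|\ge|S\setminus J|+|\Gamma(J)|\ge|S|.$$

Hall's theorem gives a permutation of $V_{\theta/2}$ that sends each index to an adjacent one. Together with the matchings, it supplies a positive term of $\operatorname{per}P^0$, a contradiction. □

THEOREM 4.3. *There is an absolute constant $K$ with the following property. If $n\le8$ and $M$ is symmetric, then for almost every $X$ a convergent run of Rule B satisfies $\kappa_0\le\kappa_B\le K\kappa_0$.*

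*Proof.* 1. There are an integer $T$ and a number $\eta>0$, depending only on $n$, such that throughout $\Omega$

$$\operatorname{per}P^0<\eta\quad\Longrightarrow\quad\sum_{s<T}(n\tau_s-2)>0.\tag{12}$$

Otherwise, for each $T$ choose a sequence with $\operatorname{per}P^0<4^{-nT}/T$ for which the sum is nonpositive. By (9), $\operatorname{per}P^s<1/T$ for $s\le T$. Take the uniform measure on its first $T$ shifts, and a weak limit point of these measures as $T\to\infty$. The limit is invariant, has $\operatorname{per}P^0=0$ almost surely, and gives $\tau_0$ a mean of at most $2/n$. One of its ergodic components contradicts Lemma 4.2.

2. Consider the periodic part of the run. Let $Q^s=\operatorname{diag}(v^s)M\operatorname{diag}(v^s)$, and let $\lambda_s$ be its largest row sum, which is nonincreasing in $s$. By the proof of Theorem 3.2, Rule B selects a row with sum $\lambda_s$. We show that the matrices $P^s=Q^s/\lambda_s$ are eventually states.

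Suppose that $i$ was last selected at step $t<s$, and that $j\ne i$ has been selected $\ell$ times since. A selection reduces the selected row sum by a factor of at least two. Thus $\lambda$ falls by such a factor between consecutive selections of $j$, and $2^{-\ell}\ge\lambda_s/(2\lambda_t)$. It follows that

$$Q^s_{ij}=2^{-1-\ell}Q^t_{ij}\ge\frac{\lambda_s}{4\lambda_t}Q^t_{ij}.$$

The final bound also holds for $j=i$. Summing over $j$ shows that row $i$ of $Q^s$ has sum at least $\lambda_s/4$.

3. We now have a periodic member of $\Omega$, whose permanents are positive because $M_{ii}>0$. Choose a large $s$ at which $\operatorname{per}P^s$ is smallest. Then $\operatorname{per}P^{s-T}\ge\operatorname{per}P^s$, so (9) and (12) give $\operatorname{per}P^{s-T}\ge\eta$. By (9), all permanents in the period are at least $4^{-T}\eta$. At every step of the period, therefore,

$$\Phi(v^s)\le\frac{\lambda_s^n}{\prod_i(v_i^s)^2}=\frac{\operatorname{per}M}{\operatorname{per}P^s}\le\frac{4^T}{\eta}\operatorname{per}M.$$

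Theorems 3.2 and 3.3 complete the proof. □

Inequality (11) allows $\alpha=4$ and $\beta=5$, since $(7/8)^5>\frac12$. A cubic polynomial realizes this case.

THEOREM 4.4. *For each $n\ge9$ and each $L$, there are a regular problem with symmetric $M$ and a set of initial boxes of positive measure on which Rule B converges and $\kappa_B>L\kappa_0$.*

*Proof.* Let $I=\{1,\dots,4\}$, $J=\{5,\dots,9\}$ and $\eta>0$. Expand

$$f(x)=\sum_{i\in I}\sum_{j\in J}x_j(x_i-1)^2+\eta\sum_{j\in J}(x_j-1)^2$$

and evaluate it and its gradient term by term on $[\frac12,\frac32]^9$. This problem is regular, with $x^*=(1,\dots,1)$. For $i\in I$ and $j\in J$, the nonzero entries of $M$ are

$$M_{ii}=10,\qquad M_{ij}=M_{ji}=4,\qquad M_{jj}=2\eta.$$

No permutation maps $J$ into $I$, so $\operatorname{per}M=O(\eta)$.

Put $U=\sum_Iv_i$ and $V=\sum_Jv_j$. At $\eta=0$, the leading terms of the merits, divided by four, are $v_i(V+2.5v_i)$ on $I$ and $v_jU$ on $J$. Start from

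$$v_i=0.06,\qquad v_j=2^{-(j-5)/5},\qquad V=\sigma=\frac1{2(1-2^{-1/5})}=3.8625\ldots.$$

The merits on $I$ equal $0.06(\sigma+0.15)>0.24$, while those on $J$ are at most $0.24$. Bisecting a side in $I$ lowers its own merit and those on $J$, and leaves the others unchanged. The first four bisections therefore halve the four sides in $I$.

Now $U=0.12$. Let $y$ be the longest side in $J$. Then $V=\sigma y$, and this relation is preserved when that side is halved. It is selected if

$$0.12y>0.03(\sigma y+0.075),$$

which holds for $y\ge0.55$. Since $2^{-4/5}>0.57$, the next five bisections halve the five sides in $J$. The side vector is then half the initial one, and the cycle repeats.

Apart from the immaterial order within $I$, these choices rest on strict inequalities. By (5), they persist for small $\eta$ on all sufficiently small boxes with nearly these proportions. Along the cycle, $\Phi$ is bounded below by a positive constant independent of $\eta$. By Theorem 3.2, $\kappa_B/\kappa_0$ is at least a constant times $1/\eta$ for almost every such box.

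For $n>9$, add the expanded terms $(x_l-1)^2$, $l>9$. They do not affect the order of bisections among the first nine sides, and they multiply $\Phi$ and $\operatorname{per}M$ by the same factor. □

Rule C also responds to the position of the box. This can be harmful even in the plane.

THEOREM 4.5. *For $n=2$ and each $L$, there are a regular problem with symmetric $M$ and a nonempty open set of initial boxes on which Rule C converges and $\kappa_C>L\kappa_0$.*

*Proof.* For $t>1$, expand $f=x_2(x_1-1)^2+t^{-2}(x_2-1)^2$ and evaluate it and its gradient term by term on $[\frac12,\frac32]^2$. Measure boxes in the coordinates $y_1=x_1-1$ and $y_2=(x_2-1)/t$. Then

$$H=\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad M=\begin{pmatrix}2&4t\\4t&2\end{pmatrix},\qquad\kappa_0=1+4t^2.$$

Put $e_i=(|m_i|+v_i/2)v_i$. On live boxes, (2) gives

$$D(1)-D(2)=2(e_1-e_2)+O(w^3),$$

while $\max e_i\ge w^2/2$. If $X$ is small enough, the selected index $k$ thus has $e_k\ge\frac12\max e_i$. A bisection divides $|m_k|+v_k/2$ by a factor between one and three, and hence $e_k$ by at most six. Choose a small $X$ with $\frac1{12}<e_1/e_2<12$. Then $\frac1{12}\le e_1/e_2\le12$ on every node. Since $r=O(w)$ on children of live nodes, all side ratios are bounded as well.

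Take a point $y\in X$ with $0<y_1/t\le y_2\le y_1$. Its branch ends in a box that fails the monotonicity test. By (2), for small $X$ this box satisfies

$$v_2\le2y_1/t\qquad\text{or}\qquad v_1\le2y_2/t.$$

For the index $i$ whose side is bounded here, we have $v_i\le2y_i$, and so $e_i\le3y_iv_i\le6y_1y_2/t$. Both $e_1$ and $e_2$ are then at most $72y_1y_2/t$. Since $e_i\ge y_iv_i$ for both indices, the box has area at most $72^2y_1y_2/t^2$.

By Lemma 2.2, its parent is bisected whenever $y_1$ exceeds a fixed multiple of $\varepsilon$. Integrating the reciprocal area over these points gives a lower bound on the number of leaves generated:

$$N_C(\varepsilon)+1\ge\frac{t^2}{72^2}\iint\frac{dy_1\,dy_2}{y_1y_2}\ge\frac{t^2\ln t}{72^2}\big(\ln(1/\varepsilon)-O(1)\big).$$

Thus $\kappa_C/\kappa_0$ is at least an absolute constant times $\ln t$. □

COROLLARY 4.6. *Consider regular problems with symmetric $M$, and convergent runs from almost every initial box. The ratio $\kappa_B/\kappa_A$ is bounded over the problems in $n$ variables if and only if $n\le8$. For $n=2$, both $\kappa_C/\kappa_A$ and $\kappa_C/\kappa_B$ are unbounded.*

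*Proof.* For $n\le8$ we have $\kappa_B\le K\kappa_0\le K\kappa_A$. In the problems of Theorems 4.4 and 4.5, rescale the variables so that $(1,\dots,1)$ solves (7). This leaves $\kappa_B$, $\kappa_C$ and $\kappa_0$ unchanged, and gives $\kappa_A\le(2e)^n\kappa_0$. Rule B converges on the small boxes of Theorem 4.5, so Theorem 4.3 applies there. □

**5. Rule D and zero coordinates.** When $x_i^*=0$, Rule D bisects intervals at distance $\delta$ from zero down to length about $\delta^2$, while other sides still have length about $\delta$. The resulting thin boxes can stay live if $F_i'$ is widened by one of those longer sides. The matrix $M$ need not be symmetric in this section.

DEFINITION 5.1. *A set $T\subseteq\{1,\dots,n\}$ is* dominating *if it contains every $i$ with $x_i^*\ne0$, and for every $i$ there is a $j\in T$ with $M_{ij}>0$. Put $\gamma=n-\min|T|$, the minimum being over dominating sets.*

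THEOREM 5.2. *For a regular problem and almost every $X$, $N_D(\varepsilon)=\varepsilon^{-\gamma+o(1)}$ as $\varepsilon\to0$.*

*Proof.* 1. We first prove the upper bound. If $x_i^*=0$, the Borel–Cantelli lemma shows, for almost every $X$, that all endpoints produced by $\ell\ge1$ bisections of $X_i$ have absolute value at least a constant times $2^{-\ell}/\ell^2$.

Let $Y$ be a small active node, and let $\lambda$ be the least value of $\max_iD(i)$ among its proper ancestors. Then $w(Y)=O(\lambda)$, and each $Y_i$ is half of an interval $Z_i$ with merit at least $\lambda$. If $x_i^*\ne0$ or $0\in Z_i$, it follows that $v_i$ is at least a constant times $\lambda$.

Otherwise, consider the last interval containing zero in the chain leading to $Z_i$. It was bisected, so its length is at least $\lambda$. The distance of $Z_i$ from zero is therefore at least $\lambda^{1+o(1)}$, and $v_i\ge\lambda^{2+o(1)}$.

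Group the nodes by their side vector and by the power $\delta=2^{-k}$ with $\delta/2<\lambda\le\delta$. There are $O(k^n)$ groups for each $k$. In a group we can write, uniformly,

$$v_i=\delta^{1+t_i+o(1)},\qquad0\le t_i\le1,\qquad t_i=0\ \text{ if }x_i^*\ne0.$$

Put $t_i'=\min\{t_j:M_{ij}>0\}$, so that $t_i'\le t_i$. The nodes of the group lie in the set (8). By volume, their number is at most $\delta^{-E+o(1)}$, where

$$E=\sum_i(t_i-t_i')=\int_0^1\big|\{i:t_i'\le s<t_i\}\big|\,ds.$$

Every member $i$ of the set under the integral has $x_i^*=0$, and has $M_{ij}>0$ for some $j$ with $t_j\le s$. Such a $j$ lies outside the set. Its complement is thus dominating, and $E\le\gamma$. By Lemma 2.2, only values of $\delta$ above a fixed multiple of $\varepsilon$ contribute. Summing over the groups proves the upper bound.

2. Let $G_i(\delta)$ be the partition of $X_i$ obtained by bisecting as long as the merit exceeds $\delta$. Every live cell of the product partition is a node of the tree. Indeed, a node properly containing the cell has a side of merit above $\delta$. The rule selects such a side, so one child again contains the cell.

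Take $\delta=2^{-k}$. For almost every $X$ and large $k$, the interval of $G_i(\delta)$ containing $x_i^*$ results from $k+c_i$ bisections, with $c_i$ independent of $k$. Fix a smallest dominating set $T$ and a small $\theta>0$. Call $k$ good if the relative position of $x_i^*$ in this interval is within $\theta$ of $\frac12$ for $i\in T$, and within $\theta$ of $1$ for $i\notin T$. By (6), the good $k$ have a positive density.

For good $k$, form cells as follows. If $i\in T$, take the interval containing $x_i^*$. If $i\notin T$, take any interval of $G_i(\delta)$ meeting $(\theta\delta,2\theta\delta)$. These intervals exclude zero, so their lengths are at most $2\theta\delta^2$. We obtain at least $(2\delta)^{-\gamma}$ cells.

Each cell has $r=O(\delta)$ and $\|m-x^*\|_\infty=O(\theta\delta)$. Since $T$ is dominating, every $(Mv)_i$ is at least a constant times $\delta$. The constants do not depend on $\theta$. By (2), all these cells are live when $\theta$ is small and $k$ is large. By Lemma 2.2, they are bisected when $\delta$ exceeds a fixed multiple of $\varepsilon$. Positive density provides such a good $k$ with $k=(1-o(1))\log_2(1/\varepsilon)$. □

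EXAMPLE 2. For a graph on $\{1,\dots,n\}$ with edge set $\mathcal E$, take the natural extensions of

$$f(x)=\sum_i(e^{x_i}-x_i)+\sum_{ij\in\mathcal E}(x_i-x_j)^2$$

and its gradient. This strictly convex problem is regular, with $x^*=0$ and $b_i=2$. Its exponent $\gamma$ is $n$ minus the domination number of the graph. For a star and almost every $X$, Rule D needs $\varepsilon^{-(n-1)+o(1)}$ iterations.

EXAMPLE 3. The Goldstein–Price function on $[-2,2]^2$ is $f=(1+g^2p)(30+h^2q)$, where $g=x_1+x_2+1$, $h=2x_1-3x_2$, and

$$p=19-14x_1+3x_1^2-14x_2+6x_1x_2+3x_2^2,$$

$$q=18-32x_1+12x_1^2+48x_2-36x_1x_2+27x_2^2.$$

Its unique global minimizer is $(0,-1)$. Use natural extensions, with the gradient written by the product rule as

$$(2gg_ip+g^2p_i)(30+h^2q)+(1+g^2p)(2hh_iq+h^2q_i),$$

where subscripts denote partial derivatives. At $x^*$ we have $(g,p,h,q)=(0,36,3,-3)$. Differentiation and (4) give

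$$H=\begin{pmatrix}504&-216\\-216&864\end{pmatrix},\qquad M=\begin{pmatrix}1320&1872\\1872&2700\end{pmatrix},\qquad b=\begin{pmatrix}648\\972\end{pmatrix}.$$

The problem is regular, with $\gamma=1$. The standard initial box does not satisfy (6), but the lower bound can be checked directly.

For small $\delta=2^{-k}$, the interval $[-1-\delta,-1]$ belongs to $G_2(\delta)$, and $[\delta,\frac32\delta]$ contains at least $1/(3\delta)$ intervals of $G_1(\delta)$. On the resulting cells, componentwise,

$$|H(m-x^*)|\le(864,756)^T\delta<(936,1350)^T\delta\le\tfrac12Mv.$$

They are therefore live for small $\delta$. Hence $N_D(\varepsilon)$ is at least a constant times $1/\varepsilon$, whereas $N_A(\varepsilon)=O(\log(1/\varepsilon))$.

Table 2 of [4] reports 4 176 639 function evaluations for Rule D on this problem, against 112 287 for Rule A. An asymptotic bound does not determine those figures, but it identifies a mechanism consistent with them: the first coordinate of the minimizer is zero.

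**6. Summary and conclusions.** On regular problems and for almost every initial box, a periodic run costs at least $\operatorname{per}M/\det H$ iterations per level. When $M$ is symmetric, the best box shape is the one that equalizes the leading terms of the Hansen–Walster merits. Convergent runs of Rule B come within a uniform factor of the bound exactly when $n\le8$, and Rule C has no such guarantee for $n=2$. When $M=|H|$, both are within a factor depending only on $n$. Rule D needs a positive power of $1/\varepsilon$ as soon as $x_i^*=0$ and $M_{ij}>0$ for some $j\ne i$.

The results are asymptotic and concern the algorithm without Newton steps. The constant of Theorem 4.3 comes from compactness and is not explicit. The permanent lower bound is proved only for periodic runs, so it does not cover rules that, like Rule C, treat boxes of equal depth differently. The least cost per level among all rules is not determined here.

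**REFERENCES**

[1] J. ALTSCHULER, J. WEED AND P. RIGOLLET, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Adv. Neural Inform. Processing Systems, 30 (2017), pp. 1964–1974.

[2] A. ANIKIN, A. GORNOV, T. ZARODNYUK AND A. GASNIKOV, *Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity*, arXiv:2609.37444, 2026.

[3] A. E. CSALLNER, T. CSENDES AND M. C. MARKÓT, *Multisection in interval branch-and-bound methods for global optimization I. Theoretical results*, J. Global Optim., 16 (2000), pp. 371–392.

[4] T. CSENDES AND D. RATZ, *Subdivision direction selection in interval methods for global optimization*, SIAM J. Numer. Anal., 34 (1997), pp. 922–938.

[5] K. DU AND R. B. KEARFOTT, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994), pp. 253–265.

[6] G. P. EGORYCHEV, *The solution of van der Waerden's problem for permanents*, Adv. Math., 42 (1981), pp. 299–305.

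[7] D. I. FALIKMAN, *Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix*, Mat. Zametki, 29 (1981), pp. 931–938.

[8] E. HANSEN, *Global Optimization Using Interval Analysis*, Marcel Dekker, New York, 1992.

[9] R. B. KEARFOTT AND V. KREINOVICH, *Where to bisect a box? A theoretical explanation of the experimental results*, Technical Report 97-29, University of Texas at El Paso, 1997.

[10] R. B. KEARFOTT AND M. NOVOA, *INTBIS, a portable interval Newton/bisection package*, ACM Trans. Math. Software, 16 (1990), pp. 152–157.

[11] N. LINIAL, A. SAMORODNITSKY AND A. WIGDERSON, *A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents*, Combinatorica, 20 (2000), pp. 545–568.

[12] D. LONDON, *On matrices with a doubly stochastic pattern*, J. Math. Anal. Appl., 34 (1971), pp. 648–652.

[13] A. W. MARSHALL AND I. OLKIN, *Scaling of matrices to achieve specified row and column sums*, Numer. Math., 12 (1968), pp. 83–90.

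[14] A. NEUMAIER, *Complete search in continuous global optimization and constraint satisfaction*, Acta Numerica, 13 (2004), pp. 271–369.

[15] D. RATZ, *Automatische Ergebnisverifikation bei globalen Optimierungsproblemen*, Dissertation, Universität Karlsruhe, 1992.

[16] D. RATZ AND T. CSENDES, *On the selection of subdivision directions in interval branch-and-bound methods for global optimization*, J. Global Optim., 7 (1995), pp. 183–207.

[17] R. SINKHORN, *A relationship between arbitrary positive matrices and doubly stochastic matrices*, Ann. Math. Statist., 35 (1964), pp. 876–879.

[18] P. WALTERS, *An Introduction to Ergodic Theory*, Springer-Verlag, New York, 1982.

[19] A. WECHSUNG, S. D. SCHABER AND P. I. BARTON, *The cluster problem revisited*, J. Global Optim., 58 (2014), pp. 429–438.
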